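\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Relaxation of time-varying actuator placement]{On the relaxation of time-varying actuator placement for analytic semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

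\begin{abstract}
Olshevsky showed that, in finite dimensions and for the trace of the controllability Gramian, relaxing the on/off variables of time-varying actuator placement to $[0,1]$ does not change the optimal solutions. We study the same relaxation for an analytic semigroup on a Hilbert space with finitely many scalar actuators. We prove that it preserves the optimal value for every monotone function of the Gramian and every budget if and only if each actuator has a nonzero input that steers the origin back to the origin. In that case, whenever the budget is binding, the two solution sets coincide and consist of threshold rules. The same method shows that, for the Dirichlet heat equation on a smooth bounded domain, exactly one space-time control region of given measure minimizes the worst-case cost of null control.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Time-Varying Actuator Placement}
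In time-varying actuator placement, one decides when each of several actuators is switched on. The total on-time is limited, and the aim is to make the system as easy to control as possible. We are interested in systems, such as the heat equation, whose state may be infinite-dimensional.

Throughout, $A$ generates a strongly continuous analytic semigroup $e^{At}$ on a real separable Hilbert space $H$, which we complexify when needed. The system is
\[ \dot x(t)=Ax(t)+\sum_{i=1}^m v_i(t)u_i(t)b_i,\qquad 0\le t\le T. \]
The actuators $b_i$ are nonzero vectors of $H$, and we write $x_i(t)=e^{At}b_i$. To cover boundary and point control, we also allow admissible $b_i$ in the extrapolation space $H_{-1}$. This means that $x_i(t)$, which lies in $H$ for $t>0$, satisfies $\int_0^T\ip{x_i(t)}{z}^2dt\le C\|z\|^2$ for all $z\in H$. An analytic semigroup is injective, so $x_i(t)\ne0$ for all $t>0$.

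A \emph{schedule} is a measurable function $v:[0,T]\to[0,1]^m$. It is \emph{binary} if it takes values in $\{0,1\}^m$. We identify functions that agree almost everywhere and write $\mu$ for Lebesgue measure. The cost $|v|$ and the bounded self-adjoint operator $G(v)$ are defined by
\[ |v|=\sum_{i=1}^m\int_0^Tv_i(t)\,dt,\qquad
\ip{G(v)z}{z}=\sum_{i=1}^m\int_0^Tv_i(t)\ip{x_i(t)}{z}^2\,dt. \]
With time reversed as in \cite{Ol}, the controllability Gramian of the system is $G(v^2)$, the square being taken entrywise.

An \emph{objective} is a function $\Phi$ from the set of operators $G(v)$ to $[-\infty,\infty)$ that is monotone: $W\preceq W'$ implies $\Phi(W)\le\Phi(W')$. For a budget $\alpha\in(0,mT)$ there are three problems:
\begin{itemize}
\item the \emph{original problem} maximizes $\Phi(G(v))$ over binary $v$ with $|v|\le\alpha$;
\item the \emph{relaxed problem} maximizes $\Phi(G(v^2))$ over all $v$ with $|v|\le\alpha$;
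\item the \emph{convexified problem} maximizes $\Phi(G(v))$ over all $v$ with $|v|\le\alpha$.
\end{itemize}
Their optimal values, meaning suprema, are nondecreasing in this order. The relaxed problem is the one in \cite{Ol}. Our question is \emph{for which systems it is equivalent to the original problem, regardless of the objective.}

\subsection{Previous work}
Ikeda and Kashima \cite{IK18} proved equivalence for the trace in finite dimensions, provided none of the functions $f_i(t)=\|x_i(t)\|^2$ is constant. Olshevsky removed this proviso and found all the solutions. Let $F^*$ be the nonincreasing rearrangement of the concatenation of $f_1,\dots,f_m$.

\begin{theorem}[\cite{Ol}]\label{thm:ol}
Let $H=\R^n$ and $\Phi=\Tr$. The original and relaxed problems have the same optimal solutions. These are the schedules of cost $\alpha$ of the form
\[ v_i=\1_{\{f_i>F^*(\alpha)\}}+\1_{S_i},\qquad S_i\subset\{f_i=F^*(\alpha)\}. \]
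\end{theorem}

Still in finite dimensions, further sparsity constraints were treated in \cite{ISK}. Continuously differentiable objectives were treated in \cite{OIK}, under a nonconstancy assumption on switching functions evaluated at the optimum. In fact, when $H=\R^n$, Lyapunov's convexity theorem gives for each $v$ a binary $w$ with $G(w)=G(v)$ and $|w|=|v|$. Equality of optimal values for general objectives is therefore classical in that case.

Lyapunov's theorem fails in infinite dimensions. Approximate versions survive, such as those of Bownik \cite{Bo} for continuous frames and of Hante and Sager \cite{HS} for evolution equations. They do not yield binary optimizers, nor do they apply to objectives that are discontinuous in norm, as worst-case energies typically are. Recently, Ikeda and Kashima \cite{IK26} studied time-invariant placement in infinite dimensions. They obtain a threshold rule for weighted traces, binary optimizers for an objective involving finitely many directions, and equality of values for its limit.

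For the heat equation, Privat, Tr\'elat and Zuazua \cite{PTZ} found optimal time-invariant regions for a randomized observability constant. Mazari-Fouquer, Privat and Tr\'elat \cite{MPT} studied the relaxed problem for the worst-case constant as $T\to\infty$, and pointed out the difficulty of deciding whether an optimal time-invariant region exists.

\subsection{Our contribution and outline}
We extend the equivalence and the threshold structure of Theorem \ref{thm:ol} from matrices to analytic semigroups, and from the trace to all objectives for which the budget is binding. We also determine exactly for which systems this is possible: each actuator must have a nonzero input that steers the origin back to the origin. This always holds in finite dimensions. It holds for the heat equation on an interval, but fails on a square if some actuator excites every mode. When it fails, a concave objective has relaxed value above zero and binary value zero for every $\alpha<T$.

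In place of Lyapunov's theorem, we show that a fractional schedule can be replaced by a binary one whose Gramian is \emph{at least as large in every direction}. The same argument gives existence and uniqueness of the optimal time-varying control region for the Dirichlet heat equation under the worst-case criterion. It says nothing about time-invariant regions.

Section \ref{sec:statement} states the results and gives examples, and Section \ref{sec:proof} proves them. One tool, an inequality for exponential sums, is proved in the appendix.

\section{Statement of the main result}\label{sec:statement}

\subsection{Null inputs and score functions}
We start with the condition on the system.

\begin{definition}
A \emph{null input} for actuator $i$ is a nonzero $u\in L^2(0,L)$, for some finite $L$, such that $\int_0^Lu(t)x_i(t)\,dt=0$, the integral being understood weakly.
\end{definition}

Applied backwards in time, such an input takes the state from $0$ to $0$. Next we describe the functions that take over the role of the $f_i$.

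\begin{definition}
Functions $g_1,\dots,g_m:(0,\infty)\to[0,\infty]$ are \emph{score functions} if there are times $\tau_i\in[0,\infty]$ and a single sequence of finite-rank operators $P_n\succeq0$ with the following properties. For $t\le\tau_i$ we have $g_i(t)=\infty$. On $(\tau_i,\infty)$ the function $g_i$ is real-analytic, and
\[ g_i(t)=\lim_{n\to\infty}\ip{P_nx_i(t)}{x_i(t)}\quad\text{locally uniformly.} \]
\end{definition}

We call the budget \emph{binding} if no optimal solution of the original problem has cost less than $\alpha$. Remark \ref{rem:binding} gives simple sufficient conditions. We call $\Phi$ \emph{upper semicontinuous} if $v\mapsto\Phi(G(v))$ is weak-$*$ upper semicontinuous. For example, for any bounded nonzero $M\succeq0$, the objective
\[ \Phi_M(W)=\sup\{c\ge0:W\succeq cM\}=\inf\{\ip{Wz}{z}:\ip{Mz}{z}=1\} \]
is concave and upper semicontinuous. For $M=e^{AT}e^{A^*T}$ it is the reciprocal of the worst-case energy of null control. For $M=G(1)$, where $1$ denotes the schedule with every actuator always on, it is the reciprocal of the largest factor by which scheduling increases the energy needed to reach a state.

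\subsection{Statement of the main result}

\begin{theorem}\label{thm:main}
Let $A$ generate an analytic semigroup, and let $b_1,\dots,b_m$ be nonzero admissible actuators.
\begin{enumerate}
\item Suppose every actuator has a null input. Then for every schedule $v$ and every $\varepsilon>0$ there is a binary schedule $w$ with
\begin{equation}\label{eq:round}
G(w)\succeq G(v),\qquad |w|\le(1+\varepsilon)|v|.
\end{equation}
The original and relaxed problems have the same optimal value for every objective and every budget. If the budget is binding, they have the same set of optimal solutions, and each solution has the form
\begin{equation}\label{eq:formula}
v_i=\1_{\{g_i>1\}}+\1_{S_i},\qquad S_i\subset\{g_i=1\},
\end{equation}
for some score functions $g_1,\dots,g_m$.

\item Suppose, in addition, that $A$ has no eigenvalue on the imaginary axis. Then \eqref{eq:round} holds with $\varepsilon=0$, and all three problems have the same optimal value. A binary schedule attains it if $\Phi$ is upper semicontinuous. If the budget is binding, then:
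\begin{enumerate}
\item all three problems have the same optimal solutions;
\item the sets $S_i$ in \eqref{eq:formula} can be omitted, and the switching times of $v_i$ can accumulate only at $\tau_i$;
\item there is at most one optimal solution when $\Phi$ is quasi-concave.
\end{enumerate}

\item Suppose some actuator has no null input, and let $\Phi=\Phi_{G(1)}$. For every $\alpha<T$, the original problem has optimal value $0$, while the relaxed problem has optimal value at least $(\alpha/(mT))^2$.
\end{enumerate}
\end{theorem}

By parts (1) and (3), \emph{the relaxation preserves the optimal value for all objectives and budgets if and only if every actuator has a null input.}

When $H=\R^n$, null inputs exist by a dimension count, and the budget is binding for the trace. Part (1) thus contains the equivalence in Theorem \ref{thm:ol}, whose formula is \eqref{eq:formula} with $\tau_i=0$ and $P_n=I/F^*(\alpha)$. For a general objective the $P_n$ are approximate Lagrange multipliers. They are not explicit, and \eqref{eq:formula} is a necessary condition for optimality.

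\begin{remark}\label{rem:binding}
Suppose the optimal value of the original problem is not $-\infty$. The budget is binding in each of the following cases.

(i) $\Phi$ is strictly monotone, that is, $\Phi(W')>\Phi(W)$ whenever $W'\succeq W$, $W'\ne W$ and $\Phi(W)>-\infty$. Indeed, spending any leftover budget changes the Gramian.

(ii) Every actuator has a null input, $\Phi$ is concave, and the optimal value is below $\Phi(G(1))$. If $v$ were optimal with $|v|<\alpha$, then for small $\delta>0$ the schedule $v+\delta(1-v)$ would have cost below $\alpha$ and a larger value of $\Phi\circ G$. By \eqref{eq:round}, so would a binary schedule.

Requiring strict monotonicity does not remove the gap in part (3). It persists for $\Phi_{G(1)}(W)+\Tr(PW)$ whenever $P\succeq0$ is injective and has small enough trace.
\end{remark}

Our second result concerns a continuum of actuators, one at each point of a domain. Let $\Omega\subset\R^d$ be bounded, connected, open and smooth, and let $\Delta$ be the Dirichlet Laplacian on $L^2(\Omega)$. For measurable $v:\Omega\times(0,T)\to[0,1]$, put
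\[ \ip{G(v)z}{z}=\iint v\,(e^{t\Delta}z)^2\,dx\,dt,\qquad
c(v)=\inf_{z\ne0}\frac{\ip{G(v)z}{z}}{\|e^{T\Delta}z\|^2}. \]
By the usual duality, $1/c(\1_D)$ is the worst-case energy needed to drive a unit initial state to zero with controls supported in the time reversal of $D$.

\begin{theorem}\label{thm:heat}
For every such $v$ there is a set $D\subset\Omega\times(0,T)$ with $G(\1_D)\succeq G(v)$ and $\mu(D)\le\iint v$. For every $\alpha\in(0,T\mu(\Omega))$, the functional $c$ has exactly one maximizer subject to $\iint v\le\alpha$, and it is the indicator of a set of measure $\alpha$.
\end{theorem}

\subsection{Examples}
We use M\"untz's theorem in the form due to Clarkson, Erd\H{o}s and Schwartz (see \cite{BE}): for distinct real $\lambda_k\to\infty$, the functions $e^{-\lambda_kt}$ are complete in $L^2(0,L)$ if and only if $\sum_{\lambda_k>1}1/\lambda_k=\infty$. We also use that the distinct numbers $j^2+k^2$ with $j,k\ge1$ have a divergent sum of reciprocals, since they include all primes congruent to $1$ modulo $4$.

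\begin{example}
Let $A$ be self-adjoint with compact resolvent, and let $-\lambda_k$ run through the distinct eigenvalues in whose eigenspaces $b$ has a nonzero component. A null input for $b$ is a nonzero function orthogonal to all the $e^{-\lambda_kt}$. Hence one exists if and only if $\sum_{\lambda_k>1}1/\lambda_k<\infty$, a condition familiar from the moment method \cite{FR}.

For the Dirichlet heat equation on $(0,\pi)$, parts (1) and (2) therefore apply to any admissible actuators. Now suppose that some actuator excites every mode. For $A=-(-\Delta)^s$ on $(0,\pi)$, parts (1) and (2) apply when $s>1/2$, and part (3) applies when $0<s\le1/2$. For the heat equation on $(0,\pi)^2$, part (3) applies.

The inequality between Gramians in \eqref{eq:round} cannot be replaced by equality. For the heat equation on $(0,\pi)$ with a single actuator exciting every mode, the entries of $G(v)$ are nonzero multiples of $\int_0^Tv(t)e^{-(j^2+k^2)t}dt$, so $G(v)$ determines $v$.
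\end{example}

\begin{example}
The extra assumption in part (2) cannot be dropped. Let $m=1$ and $\Lambda=\{k^2,2k^2:k=0,1,\dots\}$. Let $A=-\operatorname{diag}(\lambda)$ on $\ell^2(\Lambda)$, and let $b\in\ell^2(\Lambda)$ have no zero entry. A null input exists.

Suppose $G(w)\succeq G(v)$ and $|w|\le|v|$, and put $h(s)=\int_0^T(w-v)e^{-st}dt$. The matrix $(h(\lambda+\lambda'))_{\lambda,\lambda'\in\Lambda}$ is positive semidefinite and $h(0)\le0$. So the row indexed by $0$ vanishes, which means $h=0$ on $\Lambda$. Since $2\Lambda\subset\Lambda$, the diagonal vanishes, and with it the whole matrix. Thus $h(j^2+k^2)=0$ for all $j,k$, and $w=v$. Hence \eqref{eq:round} with $\varepsilon=0$ fails for every $v$ that is not binary.
\end{example}

\section{Proof of the main result}\label{sec:proof}

We begin with two general propositions. Call a multiset $\Lambda\subset\C$ a \emph{M\"untz family} if, for some $\kappa\ge1$,
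\[ \re\lambda>0\ \text{ and }\ |\im\lambda|\le\kappa\re\lambda\ \text{ for all }\lambda\in\Lambda,\qquad
\sum_{\lambda\in\Lambda}\frac1{\re\lambda}<\infty. \]
Let $\cP(\Lambda)$ be the complex span of the functions $t^je^{-\lambda t}$, where $j$ is less than the multiplicity of $\lambda$. Put $\Sigma=\{t\in\C:|\im t|\le\re t/(16\kappa)\}$.

\begin{proposition}[Remez-type inequality]\label{prop:remez}
Let $\Lambda$ be a M\"untz family and let $E\subset[0,a]$ have positive measure. There is a constant $C$ such that
\[ \sup_{t\in a+\Sigma}|y(t)|\le C\|y\|_{L^2(E)}\qquad\text{for all }y\in\cP(\Lambda). \]
\end{proposition}

For real exponents, inequalities of this kind are due to Borwein and Erd\'elyi \cite{BE}, and they were applied to time-optimal control in \cite{MRT}. We need complex and repeated exponents, so we give a proof in the appendix. We use this version only as a tool and claim no priority for it.

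For the second proposition, let $X$ be a finite measure space, let $\phi\in L^1(X)$, and let $\cK\subset L^1(X)$ be a convex cone containing $0$. For measurable $v,w:X\to[0,1]$, say that $w$ \emph{dominates} $v$ if $\int(w-v)f\ge0$ for all $f\in\cK$. Say that $v$ is \emph{$\phi$-efficient} if no $w$ dominating $v$ has $\int\phi w<\int\phi v$.

\begin{proposition}[Approximate multipliers]\label{prop:dual}
For every $v$, the minimum of $\int\phi w$ over all $w$ dominating $v$ is attained, and every minimizer is $\phi$-efficient. If $v$ is $\phi$-efficient, there are $f_n\in\cK$ with
\begin{equation}\label{eq:slack}
\int_X\big[(1-v)(f_n-\phi)_++v(\phi-f_n)_+\big]\longrightarrow0.
\end{equation}
\end{proposition}

\begin{proof}
The functions dominating $v$ form a nonempty weak-$*$ compact set, and domination is transitive. This proves the first claim.

For the second, let $\mathcal L(w,f)=\int(w-v)(\phi-f)$. Its supremum over $f\in\cK$ is $\int\phi(w-v)$ if $w$ dominates $v$, and $+\infty$ otherwise. Efficiency therefore gives $\min_w\sup_f\mathcal L=0$. The function $\mathcal L$ is affine and continuous in each variable, and $w$ ranges over a weak-$*$ compact convex set. By the minimax theorem \cite{Si}, $\sup_f\min_w\mathcal L=0$. Pointwise minimization shows that $\min_w\mathcal L(w,f)$ is minus the integral in \eqref{eq:slack}, with $f$ in place of $f_n$.
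\end{proof}

Our first lemma converts a null input into spectral information. Since the semigroup is analytic, we can fix $\omega>0$ and $\kappa\ge1$ such that $S(t)=e^{-\omega t}e^{At}$ is exponentially stable and the spectrum of $\omega-A$ lies in $\{\re\lambda\ge1,\ |\im\lambda|\le\kappa\re\lambda\}$.

\begin{lemma}\label{lem:muntz}
Suppose the actuator $b$ has a null input. Then there is a M\"untz family $\Lambda$, consisting of eigenvalues of $\omega-A$, such that for each $z\in H$ the function $\ip{S(t)b}{z}$ lies in the closure of $\cP(\Lambda)$ in $L^2(0,\infty)$.
\end{lemma}

\begin{proof}
By admissibility and stability, $Ju=\int_0^\infty u(t)S(t)b\,dt$ defines a bounded operator on complex $L^2(0,\infty)$. Translating $u$ to the right by $r$ multiplies $Ju$ by $S(r)$, so $\ker J$ is invariant under right translations. It contains a nonzero compactly supported function $u_0$, namely $e^{\omega t}$ times the null input.

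By the Beurling--Lax theorem \cite{Lax}, the Laplace transform maps $\ker J$ onto $\Theta\mathcal H^2$, where $\mathcal H^2$ is the Hardy space of the right half-plane and $\Theta$ is inner. The transform of $u_0$ is entire, so its inner factor has no singular mass on the imaginary axis (see \cite{Ho}). Since $\Theta$ divides that factor, it equals $e^{-rs}$ times a Blaschke product, for some $r\ge0$.

The element of $\ker J$ with transform $\Theta(s)/(s+1)$ vanishes on $(0,r)$. As $S(r)$ is injective, its left translate by $r$ also lies in $\ker J$. Hence $e^{rs}/(s+1)\in\mathcal H^2$, which forces $r=0$.

Let $\Lambda$ be the multiset of zeros of $\Theta$. We have shown that $\ker J$ is the annihilator of $\cP(\Lambda)$ for the pairing $\int uy$. Each function $\ip{S(t)b}{z}$ is annihilated by $\ker J$, so it lies in the closure of $\cP(\Lambda)$.

Now fix $\lambda\in\Lambda$, and let $u$ have transform $\Theta(s)/((s-\lambda)(s+1))$. This transform and its product with $s$ lie in $\mathcal H^2$, so $u,u'\in L^2$ and $u(0)=0$. Moreover $u'-\lambda u\in\ker J$, whereas $\xi=Ju\ne0$. For $r>0$, integration by parts gives
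\[ \frac{d}{dr}S(r)\xi=\int_0^\infty u(t)\frac{d}{dt}S(t+r)b\,dt=-S(r)Ju'=-\lambda S(r)\xi. \]
Thus $S(r)\xi=e^{-\lambda r}\xi$, and $\lambda$ is an eigenvalue of $\omega-A$. In particular $\re\lambda\ge1$ and $|\im\lambda|\le\kappa\re\lambda$. The Blaschke condition $\sum\re\lambda/(1+|\lambda|^2)<\infty$ now gives $\sum1/\re\lambda<\infty$.
\end{proof}

The multipliers in Proposition \ref{prop:dual} need not be bounded. The next lemma shows that a bound on a set of positive measure is enough to pass to the limit at all later times.

\begin{lemma}\label{lem:compact}
Suppose $b$ has a null input. Let $x(t)=e^{At}b$ and $f_n(t)=\ip{P_nx(t)}{x(t)}$, where $P_n\succeq0$ has finite rank. Let $\tau\ge0$, and suppose that for each $a>\tau$ there is a set $E\subset[0,a]$ of positive measure with $\sup_n\int_Ef_n<\infty$. Then:
\begin{enumerate}
\item A subsequence of $f_n$ converges locally uniformly on $(\tau,\infty)$ to a real-analytic function $g$.
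\item If $A$ has no eigenvalue on the imaginary axis, then $g$ is not identically $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Lambda$ from Lemma \ref{lem:muntz} and put $\cY=e^{\omega t}\cP(\Lambda)$. Call the functions $\ip{x(t)}{z}$, $z\in H$, \emph{outputs}. Each output is a limit of elements of $\cY$ in $L^2$ of every bounded interval, and each $f_n$ is a finite sum of squares of outputs.

Fix $a>\tau$ and a corresponding set $E$. By Proposition \ref{prop:remez},
\begin{equation}\label{eq:sector}
|y(t)|\le Ce^{\omega\re t}\|y\|_{L^2(E)},\qquad t\in a+\Sigma,\quad y\in\cY.
\end{equation}
So every output extends holomorphically to the interior of $a+\Sigma$ and satisfies the same bound there. Summing squares, $f_n$ extends holomorphically with $|f_n(t)|\le C^2e^{2\omega\re t}\int_Ef_n$. Montel's theorem and a diagonal argument as $a\downarrow\tau$ prove (1).

For (2), the exponents $\nu=\omega-\lambda$ occurring in $\cY$ are eigenvalues of $A$. None of them is purely imaginary, and each right half-plane contains finitely many, counted with multiplicity. Split $\cY=\cY_+\oplus\cY_-$ according to the sign of $\re\nu$. Then $\cY_+$ is finite-dimensional, and there is $\eta>0$ with $\re\nu\le-2\eta$ for all exponents of $\cY_-$. For these exponents the numbers $-\nu-\eta$ form a M\"untz family. Proposition \ref{prop:remez} gives
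\begin{equation}\label{eq:decay}
|y(t)|\le Ce^{-\eta t}\|y\|_{L^2(a+1,a+2)},\qquad t\ge a+2,\quad y\in\cY_-.
\end{equation}
Here and below, $C$ may change from line to line but does not depend on $y$ or $t$.

Let $y=y_++y_-\in\cY$. Let $\Pi$ be the product of the operators $\frac d{dt}-\nu$ over the exponents of $\cY_+$, with multiplicity. Then $\Pi y=\Pi y_-\in\cY_-$. By \eqref{eq:sector} and Cauchy's estimates, $\|\Pi y\|_{L^2(a+1,a+2)}\le C\|y\|_{L^2(E)}$. Hence \eqref{eq:decay} gives $|\Pi y_-(t)|\le Ce^{-\eta t}\|y\|_{L^2(E)}$ for $t\ge a+2$. If $\re\nu>0$ and $p\in\cY_-$, then
\[ p(t)=-\int_t^\infty e^{\nu(t-s)}\big(p'(s)-\nu p(s)\big)\,ds. \]
Using this to remove the factors of $\Pi$ one at a time, we obtain
\[ |y_-(t)|\le Ce^{-\eta t}\|y\|_{L^2(E)},\qquad t\ge a+2. \]

Write $\|\cdot\|_t$ for the norm of $L^2(t,t+1)$. On the finite-dimensional space $\cY_+$, the operators $p\mapsto p(\cdot-\ell)$ tend to $0$ as $\ell\to\infty$. So there is $\ell>0$ with $2\|p\|_t\le\|p\|_{t+\ell}$ for all $p\in\cY_+$ and all $t$. Together with the bound on $y_-$, this gives
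\[ 2\|y\|_t\le\|y\|_{t+\ell}+Ce^{-\eta t}\|y\|_{L^2(E)},\qquad t\ge a+2. \]
This inequality passes from $\cY$ to outputs. Squaring and summing, we get
\[ 4\int_t^{t+1}f_n\le2\int_{t+\ell}^{t+\ell+1}f_n+Ce^{-2\eta t}\int_Ef_n. \]
If $g$ were identically $1$, letting $n\to\infty$ and then $t\to\infty$ would give $4\le2$.
\end{proof}

We now apply Proposition \ref{prop:dual} with $X=\{1,\dots,m\}\times[0,T]$. The cone $\cK$ consists of the functions $(i,t)\mapsto\ip{Px_i(t)}{x_i(t)}$ with $P\succeq0$ of finite rank. Then $w$ dominates $v$ exactly when $G(w)\succeq G(v)$. Our weights $\phi$ will depend only on $t$.

\begin{lemma}\label{lem:threshold}
Suppose every actuator has a null input, $\phi$ is continuous on $[0,T]$, and $v$ is $\phi$-efficient. Then there are score functions such that, almost everywhere on $[0,T]$,
\[ v_i=1\ \text{ where }g_i>\phi,\qquad v_i=0\ \text{ where }g_i<\phi. \]
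If $A$ has no eigenvalue on the imaginary axis and $\tau_i<\infty$, then $g_i$ is not identically $1$ on $(\tau_i,\infty)$.
\end{lemma}

\begin{proof}
Take $f_{n,i}=\ip{P_nx_i}{x_i}$ satisfying \eqref{eq:slack}. Let $\tau_i$ be the essential infimum of $\{t\in[0,T]:v_i(t)<1\}$, with $\tau_i=\infty$ if this set is null. Then $v_i=1$ almost everywhere before $\tau_i$, and we set $g_i(t)=\infty$ for $t\le\tau_i$.

If $a>\tau_i$, then for some $\theta<1$ the set $E=\{t\le\min(a,T):v_i(t)\le\theta\}$ has positive measure. By \eqref{eq:slack}, the integrals $\int_Ef_{n,i}$ are bounded. Apply Lemma \ref{lem:compact} in turn to each $i$ with $\tau_i<\infty$. This gives one subsequence along which each such $f_{n,i}$ converges on $(\tau_i,\infty)$ to an analytic function $g_i$, and it also gives the last claim. By \eqref{eq:slack} and Fatou's lemma,
\[ (1-v_i)(g_i-\phi)_++v_i(\phi-g_i)_+=0 \]
almost everywhere on $(\tau_i,T)$.
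\end{proof}

The last lemma is the converse. Its proof ends with an eigenvalue count of the kind Landau \cite{La} used for sampling and interpolation.

\begin{lemma}\label{lem:landau}
Suppose some actuator has no null input. If $w$ is binary and $G(w)\succeq cG(1)$ for some $c>0$, then $|w|\ge T$.
\end{lemma}

\begin{proof}
Let $Y\subset L^2(0,T;\C^m)$ be the closed complex span of the functions $(\ip{x_i(t)}{z})_{i=1}^m$, $z\in H$. The hypothesis gives
\begin{equation}\label{eq:frame}
\sum_i\int_0^Tw_i|y_i|^2\ge c\sum_i\int_0^T|y_i|^2,\qquad y\in Y.
\end{equation}
For the bilinear pairing, $Y$ is the annihilator of
\[ \cN=\Big\{u\in L^2(0,T;\C^m):\sum_i\int_0^Tu_i(t)x_i(t)\,dt=0\Big\}. \]

Write $\hat u(s)=\int_0^Tu(t)e^{-st}dt$. We claim that $\{\hat u(s):u\in\cN\}\ne\C^m$ for every $s\in\C$. Otherwise there are $u^1,\dots,u^m\in\cN$ whose transforms are independent at some $s$. Let $d$ be the determinant of the matrix $(u^j_i)$, computed with convolution as the product. Then $d\in L^2(0,mT)$ and $d\ne0$, because its transform does not vanish at $s$. Let $e_i$ be the $i$th coordinate vector. Cramer's rule gives
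\[ d\,e_i=\sum_jk_{ij}*u^j, \]
where the cofactors $k_{ij}$ are compactly supported integrable functions (a Dirac mass if $m=1$). The relation $\sum_i\int_0^\infty u_ix_i=0$ is preserved by right translations of $u$, and hence by these convolutions. So $\int d(t)x_i(t)\,dt=0$ for every $i$. The real or imaginary part of $d$ is then a null input for every actuator, a contradiction.

By the claim, for each integer $j$ there is a unit vector $p_j\in\C^m$ such that $p_je^{2\pi\mathrm ijt/T}\in Y$. These functions are mutually orthogonal. Let $M_n$ be the compression of multiplication by $\operatorname{diag}(w)$ to the space of $\C^m$-valued trigonometric polynomials with frequencies $j=1,\dots,n$. Its eigenvalues lie in $[0,1]$. By \eqref{eq:frame} and the min-max principle, at least $n$ of them are at least $c$. The quantity $\sigma+\sigma(1-\sigma)/c$ is nonnegative on $[0,1]$ and at least $1$ on $[c,1]$. Therefore
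\begin{equation}\label{eq:count}
n\le\Tr M_n+\frac1c\big(\Tr M_n-\Tr M_n^2\big).
\end{equation}

The operator $M_n$ is a direct sum of $m$ Toeplitz matrices, whose entries are the Fourier coefficients $w_{i,l}$ of the $w_i$. Thus $\Tr M_n=n|w|/T$. By Parseval's identity and $w_i^2=w_i$,
\[ \frac1n\Tr M_n^2=\sum_i\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)|w_{i,l}|^2\longrightarrow\frac{|w|}T. \]
Dividing \eqref{eq:count} by $n$ and letting $n\to\infty$ gives $|w|\ge T$.
\end{proof}

We can now prove the two theorems. To break ties we perturb the cost by an analytic weight. A similar device is used for switching controls by Chaves-Silva, Ervedoza and Souza \cite{CES}, who build on work of Zuazua \cite{Zu}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) Given $v$ and $\varepsilon>0$, let
\[ \phi(t)=1+\frac{\varepsilon}{T+1-t}, \]
and let $w$ minimize $\int\phi w$ among the schedules dominating $v$. Since $1\le\phi\le1+\varepsilon$ on $[0,T]$, we have $|w|\le(1+\varepsilon)|v|$. Apply Lemma \ref{lem:threshold} to $w$. If $\tau_i<T$, then $g_i-\phi$ is analytic on $(\tau_i,T+1)$. It tends to $-\infty$ at $T+1$, because $g_i$ is analytic there. Its zeros are therefore isolated, so $w$ is binary. This proves \eqref{eq:round}.

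Let $v$ be feasible for the relaxed problem and not binary. Then $|v^2|<|v|\le\alpha$. Applying \eqref{eq:round} to $v^2$ with small $\varepsilon$ gives a binary $w$ with
\[ \Phi(G(w))\ge\Phi(G(v^2)),\qquad|w|<\alpha. \]
Hence the two optimal values agree, and every solution of the original problem solves the relaxed one. If $v$ were optimal, $w$ would solve the original problem with cost below $\alpha$. So when the budget is binding, every solution of the relaxed problem is binary, and the solution sets coincide.

Now suppose the budget is binding and $v$ is a solution. If a schedule of smaller cost dominated $v$, then by \eqref{eq:round} a binary schedule of cost below $\alpha$ would dominate $v$. That schedule would be optimal, which is impossible. Thus $v$ is $1$-efficient, and Lemma \ref{lem:threshold} gives \eqref{eq:formula} with $S_i=\{g_i=1,\ v_i=1\}$.

(2) Let $v$ be any $1$-efficient schedule. By Lemma \ref{lem:threshold}, $g_i-1$ has only isolated zeros in $(\tau_i,\infty)$. So $v_i=\1_{\{g_i>1\}}$ is binary, and its switching times can accumulate only at $\tau_i$. By Proposition \ref{prop:dual}, every schedule is dominated by a $1$-efficient schedule of no greater cost. This proves \eqref{eq:round} with $\varepsilon=0$, and hence the equality of the three values. If $\Phi$ is upper semicontinuous, the convexified problem has a solution by weak-$*$ compactness, and \eqref{eq:round} turns it into a binary solution.

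Suppose the budget is binding and $v$ solves the convexified problem. Let $w$ have least cost among the schedules dominating $v$. Then $w$ is binary and optimal, so $|w|=\alpha\ge|v|$. Hence $v$ is itself $1$-efficient. Together with part (1), this proves (a) and (b). If $\Phi$ is quasi-concave, the average of two solutions solves the convexified problem and so is binary. The two solutions are then equal, which proves (c).

(3) By Lemma \ref{lem:landau}, $\Phi_{G(1)}(G(w))=0$ for every binary $w$ with $|w|<T$. On the other hand, the constant schedule $v_i=\alpha/(mT)$ is feasible, and $G(v^2)=(\alpha/(mT))^2G(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heat}]
We use a theorem of Apraiz, Escauriaza, Wang and Zhang \cite{AEWZ}: for each $a>0$ and each set $D\subset\Omega\times(0,a)$ of positive measure, there is $C$ such that
\begin{equation}\label{eq:obs}
\|e^{a\Delta}z\|^2\le C\iint_D(e^{t\Delta}z)^2,\qquad z\in L^2(\Omega).
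\end{equation}
Apply Proposition \ref{prop:dual} on $X=\Omega\times(0,T)$, with $\phi=1$ and with $\cK$ the cone of finite sums $\sum_k(e^{t\Delta}z_k)^2$. For the first claim it suffices to show that a $1$-efficient $v$ is binary.

Suppose it is not. Then $E=\{\delta\le v\le1-\delta\}$ has positive measure for some $\delta>0$. By \eqref{eq:slack} there are functions $f_n=\sum_k(e^{t\Delta}z_{n,k})^2$ converging to $1$ in $L^1(E)$ and, after passing to a subsequence, almost everywhere on $E$. Choose $a$ so that both $E\cap\{t<a\}$ and $E\cap\{t>a\}$ have positive measure. By \eqref{eq:obs} applied to the first set, the operators
\[ P_n=\sum_k(e^{a\Delta}z_{n,k})\otimes(e^{a\Delta}z_{n,k}) \]
have bounded trace. A subsequence converges in the weak operator topology to a bounded operator $P$.

Let $K_{s,x}\in L^2(\Omega)$ be the heat kernel at time $s>0$ with pole $x$. For $t>a$,
\[ f_n(x,t)=\ip{P_nK_{t-a,x}}{K_{t-a,x}}\longrightarrow g(x,t):=\ip{PK_{t-a,x}}{K_{t-a,x}}. \]
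Since $K_{s+r,x}=e^{s\Delta}K_{r,x}$, the function $g(x,\cdot)$ is analytic on $(a,\infty)$ and tends to $0$ at infinity. It therefore equals $1$ at no more than countably many times. By Fubini's theorem, $\{g=1\}$ is a null set. But $g=1$ almost everywhere on $E\cap\{t>a\}$, a contradiction.

The functional $c$ is finite, concave and weak-$*$ upper semicontinuous, so it has a maximizer. Let $v$ be any maximizer. We have $c(1-v)>0$ by \eqref{eq:obs}, and
\[ c\big(v+\delta(1-v)\big)\ge c(v)+\delta\,c(1-v),\qquad0<\delta<1. \]
Hence $\iint v=\alpha$. A function of smaller integral dominating $v$ would also be a maximizer, contradicting what we just proved. So every maximizer is $1$-efficient, and therefore binary. The average of two maximizers is again a maximizer, which gives uniqueness.
\end{proof}

\section{Appendix}

Here we prove Proposition \ref{prop:remez}. The proof is a dyadic iteration in the spirit of Lebeau and Robbiano \cite{LR}, and each step uses Nazarov's inequality \cite{Na}. See \cite{CL} for another use of that inequality in observability from measurable sets.

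Nazarov's inequality states that there is an absolute constant $C_0$ with the following property. If $p(t)=\sum_{j=1}^Nc_je^{-\lambda_jt}$ with complex $c_j,\lambda_j$, and $F$ is a subset of positive measure of an interval $I$, then
\begin{equation}\label{eq:nazarov}
\sup_I|p|\le e^{\mu(I)\max_j|\re\lambda_j|}\Big(\frac{C_0\,\mu(I)}{\mu(F)}\Big)^{N-1}\sup_F|p|.
\end{equation}
By taking limits of divided differences, it also holds for repeated exponents, counted with multiplicity.

We first show that the rapidly decaying terms of an exponential sum can be discarded after a short delay.

\begin{lemma}\label{lem:peel}
There is $K$, depending only on $\kappa$, with the following property. Let $R>0$, and let $\Lambda'$ be a multiset of at most $N$ numbers, $N\ge1$, satisfying $0<\re\lambda\le2R$ and $|\im\lambda|\le\kappa\re\lambda$. For each $p\in\cP(\Lambda')$ there is $q\in\cP(\{\lambda\in\Lambda':\re\lambda\le R\})$ such that
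\[ |p(t)-q(t)|\le K^Ne^{-R\re t/4}\sup_{[0,N/R]}|p|,\qquad t\in\Sigma. \]
\end{lemma}

\begin{proof}
Rescale time so that $R=1/(2\kappa)$. Then $|\im\lambda|\le1$ on $\Lambda'$, and $M=\sup_{[0,N/R]}|p|$ bounds $|p(0)|,\dots,|p(N-1)|$. The sequence $p(j)$ satisfies the linear recurrence with characteristic polynomial $P(\zeta)=\prod_{\lambda\in\Lambda'}(\zeta-e^{-\lambda})$. Therefore
\[ \sum_{j\ge0}p(j)\zeta^{-j-1}=\frac{Q(\zeta)}{P(\zeta)},\qquad|\zeta|>1, \]
where $Q$ is the polynomial part of $P(\zeta)\sum_{j<N}p(j)\zeta^{-j-1}$. The moduli of the coefficients of $P$ sum to at most $2^N$, so $|Q|\le N2^NM$ on the unit disc.

Use the principal branch of $\zeta^t$. The residue of $\zeta^tQ/P$ at $e^{-\lambda}$ is the part of $p(t)$ with exponent $\lambda$. This is immediate for $p(t)=e^{-\lambda t}$, and follows in general by differentiation in $\lambda$ and linearity.

By Chebyshev's theorem, a monic polynomial of degree $n$ has supremum at least $(\ell/4)^n$ on an interval of length $\ell$. So we can choose $r\in[e^{-R},e^{-R/2}]$ with
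\[ \prod_{\lambda\in\Lambda'}\big|r-e^{-\re\lambda}\big|\ge\Big(\frac{e^{-R/2}-e^{-R}}4\Big)^N. \]
Let $D=\{\zeta:e^{-3R}<|\zeta|<r,\ |\arg\zeta|<2\}$. On the outer arc of $\partial D$, the last product is a lower bound for $|P|$. On the rest of $\partial D$, each factor of $P$ is bounded below in terms of $\kappa$, because $|e^{-\lambda}|\ge e^{-2R}$ and $|\arg e^{-\lambda}|\le1$. Hence $|P|\ge c^N$ on $\partial D$ for some $c=c(\kappa)>0$.

Let $q$ be the sum of the parts of $p$ with $e^{-\re\lambda}>r$. These have $\re\lambda<R$, and
\[ p(t)-q(t)=\frac1{2\pi\mathrm i}\oint_{\partial D}\zeta^t\,\frac{Q(\zeta)}{P(\zeta)}\,d\zeta. \]
For $\zeta\in\partial D$ and $t\in\Sigma$ we have $|\zeta^t|\le e^{-R\re t/2+2|\im t|}\le e^{-R\re t/4}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:remez}]
For $k\ge1$ put
\[ \cP_k=\cP(\{\lambda\in\Lambda:\re\lambda\le2^k\}),\quad
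N_k=k+\#\{\lambda\in\Lambda:\re\lambda\le2^{k+1}\},\quad
\delta_k=2^{-k}N_k. \]
The spaces $\cP_k$ are finite-dimensional and translation invariant, and their elements are bounded on $\Sigma$. Moreover $\sum_k\delta_k\le2+4\sum_\lambda1/\re\lambda<\infty$.

We first describe one step of the iteration. Let $p\in\cP_{k+1}$, let $I=[s,s+\delta_k]$, and let $F\subset I$ satisfy $\mu(F)\ge\delta_k/2$. On at least half of $F$ we have $|p|^2\le2\|p\|^2_{L^2(F)}/\mu(F)$. Applying \eqref{eq:nazarov} to that subset gives
\[ \sup_I|p|\le C_1^{N_k}\mu(F)^{-1/2}\|p\|_{L^2(F)} \]
with an absolute constant $C_1$. Fix $L>0$ with $C_1Ke^{-L/4}\le1/4$. Lemma \ref{lem:peel}, with $R=2^k$ and $N=N_k$, yields $q\in\cP_k$ such that
\begin{equation}\label{eq:step}
\sup_{s+L\delta_k+\Sigma}|p-q|\le4^{-k}\mu(F)^{-1/2}\|p\|_{L^2(F)},
\end{equation}
where we used $N_k\ge k$.

Next we choose where to apply this step. By the Lebesgue density theorem there are $\delta_*>0$ and a compact set $E'\subset E$ of positive measure such that $\mu(E\cap[s,s+\delta])\ge\delta/2$ for all $s\in E'$ and $0<\delta\le\delta_*$. Choose $k_0$ so that $\delta_k\le\delta_*$ for $k\ge k_0$ and $L\sum_{k\ge k_0}\delta_k<\mu(E')$. The function $s\mapsto\mu(E'\cap[0,s])$ is nondecreasing and $1$-Lipschitz, and it maps $E'$ onto $[0,\mu(E')]$. For $k\ge k_0$, pick $a_k\in E'$ at which it equals $L\sum_{j\ge k}\delta_j$. Then $a_k\ge a_{k+1}+L\delta_k$.

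Now fix $y\in\cP(\Lambda)$ and set
\[ d_k=\min_{q\in\cP_k}\ \sup_{a_k+\Sigma}|y-q|. \]
Since $y$ is a finite sum, $d_k=0$ for large $k$. Let $p\in\cP_{k+1}$ attain $d_{k+1}$, and apply \eqref{eq:step} with $s=a_{k+1}$ and $F=E\cap[s,s+\delta_k]$. Since $\mu(F)\ge2^{-k-1}$,
\[ d_k\le d_{k+1}+4^{-k}\big(d_{k+1}+2^{(k+1)/2}\|y\|_{L^2(E)}\big)
\le(1+4^{-k})d_{k+1}+2^{-k}\|y\|_{L^2(E)}. \]
Iterating, and using $\prod_{k\ge1}(1+4^{-k})\le2$, we obtain $d_{k_0}\le2\|y\|_{L^2(E)}$.

Finally, let $p\in\cP_{k_0}$ attain $d_{k_0}$. The set $E_0=E\cap[a_{k_0},a]$ has positive measure, and $\|p\|_{L^2(E_0)}\le(1+2\sqrt a)\|y\|_{L^2(E)}$. On the finite-dimensional space $\cP_{k_0}$, the norm of $L^2(E_0)$ is equivalent to the supremum norm on $a_{k_0}+\Sigma$. Neither $k_0$ nor $E_0$ depends on $y$. Hence
\[ \sup_{a+\Sigma}|y|\le d_{k_0}+\sup_{a_{k_0}+\Sigma}|p|\le C\|y\|_{L^2(E)}. \qedhere \]
\end{proof}

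\end{document}
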